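\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GSA}{\operatorname{GSA}}

\title{Large Gaussian perimeter without spherical caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the theorem of Ivanisvili and Xie that the maximal Gaussian perimeter of a convex set in $\R^n$ is at least $(0.31258-o(1))\,n^{1/4}$ as $n\to\infty$. We place the facets of Nazarov's random polytope at random distances from the origin, drawn from a power law. Homogeneity then replaces the estimates for spherical caps, and the central limit theorem supplies the asymptotics. The constant is certified from eleven values of an elementary function.
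\end{abstract}

\section{Introduction}

In this note, we reprove the first theorem of Ivanisvili and Xie \cite{IX26}, which improves the constant in Nazarov's lower bound for the maximal Gaussian perimeter of convex sets. The other inequalities of \cite{IX26} are independent of it and are not discussed here. Below we recall the problem and compare our argument with the earlier ones. Section~\ref{proofs} contains the complete proof.

\subsection{Maximal Gaussian perimeter of convex sets}

Write $\varphi_n(x)=(2\pi)^{-n/2}e^{-|x|^2/2}$ for the standard Gaussian density and $\sigma$ for surface measure, and set
\[
\GSA(K):=\int_{\partial K}\varphi_n\,d\sigma,
\qquad
\Gamma(n):=\sup\{\GSA(K):K\subseteq\R^n\text{ convex}\}.
\]
The estimate $\Gamma(n)\le 4n^{1/4}$ is due to Ball \cite{Ball93}, and its constant was reduced by Nazarov \cite{Nazarov03} and Rai\v{c} \cite{Raic19}. In the opposite direction, Nazarov \cite{Nazarov03} used a random polytope to obtain $\liminf_n\Gamma(n)/n^{1/4}\ge e^{-5/4}\approx0.2865$. Nadimpalli and Pascale \cite{NP25} gave a shorter analysis of this polytope, with the same constant, by means of convex influence. Ivanisvili and Xie tuned the parameters of the construction and arrived at the following bound.

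\begin{theorem}[{\cite[Theorem~1]{IX26}}]\label{main}
The maximal Gaussian perimeter satisfies
\[
\liminf_{n\to\infty}\frac{\Gamma(n)}{n^{1/4}}\ \ge\ 0.31258.
\]
\end{theorem}

The three lower bounds just mentioned all use random half-spaces tangent to one fixed sphere. The probability that such a half-space cuts off a given point is the measure of a spherical cap, and it has to be bounded with the correct leading constant. Both \cite{NP25} and \cite{IX26} do this with estimates for the gamma function, a Gaussian tail bound, and a Taylor expansion in the exponent. To reach $0.31258$, the proof in \cite{IX26} also uses a uniform Laplace approximation of the radial density and a quadrature with $24{,}001$ nodes.

We let the distance from the origin to each hyperplane be random as well, with density proportional to $t^{p-1}$ on a long interval. The probability of cutting off $x$ is then exactly a multiple of $|x|^p$, and the expected density of surface area at $x$ is exactly a multiple of $|x|^{p-1}$. Only the ratio of the two coefficients matters, and the Cauchy--Schwarz inequality bounds it. The result is an inequality with no error terms, valid in every dimension $n\ge2$ (Lemma~\ref{lem:fixed}). For $p$ of order $\sqrt n$, the central limit theorem turns it into the limiting integral of \cite{IX26}. None of the estimates listed in the previous paragraph is needed. A numerical step remains, but it consists of eleven function values and one constant, each to six decimal places.

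The idea of intersecting independent half-spaces and averaging facet by facet is Nazarov's. Livshyts \cite{Livshyts19} adapted it to general measures, obtaining bounds in terms of the norm of a random vector. Power-law distances come from stochastic geometry: our polyhedron is a finite version of the zero cell of a Poisson hyperplane process with distance exponent $p$, studied by Hug and Schneider \cite{HS07} and, in high dimensions, in \cite{HH14,HHRT15}. In particular, the computation \eqref{eq:cut} below appears in the proof of \cite[Proposition~1]{HH14}. The error bound we use for the trapezoidal rule is classical; see Trefethen and Weideman \cite{TW14}. Our contribution is the observation that this model gives the same limiting constant as Nazarov's with almost no computation.

\section{Proofs}\label{proofs}

Throughout, $X$ is a standard Gaussian vector in $\R^n$ and $s_+:=\max(s,0)$.

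\subsection{Half-spaces at random distances}

\begin{lemma}[A bound in fixed dimension]\label{lem:fixed}
For all $n\ge2$, $p>1$ and $\lambda>0$,
\begin{equation}\label{eq:fixed}
\Gamma(n)\ \ge\ \sqrt{pn}\;\E\Bigl[\lambda|X|^{p-1}e^{-\lambda|X|^p}\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta$ be uniform on $S^{n-1}$. For $q>0$ put $m_q:=\E\langle e_1,\theta\rangle_+^q$, so that $\E\langle x,\theta\rangle_+^q=m_q|x|^q$. The divergence theorem for the field $(x_1)_+^p\,e_1$ and polar coordinates give
\[
\int_{S^{n-1}}(x_1)_+^{p+1}\,d\sigma
=p\int_{|x|\le1}(x_1)_+^{p-1}\,dx
=\frac{p}{n+p-1}\int_{S^{n-1}}(x_1)_+^{p-1}\,d\sigma .
\]
By Cauchy--Schwarz, therefore, $m_p^2\le m_{p-1}m_{p+1}\le\frac pn\,m_{p-1}^2$, that is,
\begin{equation}\label{eq:ratio}
\frac{p\,m_{p-1}}{m_p}\ \ge\ \sqrt{pn}.
\end{equation}

Given an integer $N\ge2$, define $R>0$ by $R^p=Nm_p/\lambda$. Let $T$ be independent of $\theta$ with density $pt^{p-1}/R^p$ on $(0,R)$, and consider the half-space
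\[
H:=\{x\in\R^n:\langle x,\theta\rangle\le T\}.
\]
For $|x|\le R$ we have
\begin{equation}\label{eq:cut}
\PP(x\notin H)=\frac{\E\langle x,\theta\rangle_+^p}{R^p}=\frac{\lambda|x|^p}{N}.
\end{equation}
If $g\ge0$ is a Borel function vanishing for $|x|>R$, then by Tonelli's theorem
\begin{equation}\label{eq:slice}
\begin{aligned}
\E\int_{\partial H}g\,d\sigma
&=\frac{p}{R^p}\,\E\int_0^R t^{p-1}\int_{\langle x,\theta\rangle=t}g\,d\sigma\,dt\\
&=\frac{p}{R^p}\,\E\int_{\R^n}\langle x,\theta\rangle_+^{p-1}g(x)\,dx
=\frac{p\,m_{p-1}}{N m_p}\int_{\R^n}\lambda|x|^{p-1}g(x)\,dx.
\end{aligned}
\end{equation}

Now let $K$ be the intersection of $N$ independent copies $H_1,\dots,H_N$ of $H$. Its boundary is the union of the sets $K\cap\partial H_j$. Almost surely the hyperplanes are distinct, so these sets overlap only in $\sigma$-null sets. A point of $\partial H_1$ lies in $K$ exactly when it lies in the other $N-1$ half-spaces. By symmetry and independence,
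\[
\Gamma(n)\ \ge\ \E\,\GSA(K)
=N\,\E\int_{\partial H_1}\PP(x\in H)^{N-1}\varphi_n(x)\,d\sigma(x).
\]
Discarding the points with $|x|>R$ and applying \eqref{eq:cut}, \eqref{eq:slice} and \eqref{eq:ratio}, we get
\[
\Gamma(n)\ \ge\ \sqrt{pn}\int_{|x|\le R}\lambda|x|^{p-1}
\Bigl(1-\frac{\lambda|x|^p}{N}\Bigr)^{N-1}\varphi_n(x)\,dx.
\]
Let $N\to\infty$ with $n,p,\lambda$ fixed. Then $R\to\infty$, and Fatou's lemma gives \eqref{eq:fixed}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $a,\beta>0$, and write
\[
\psi(s):=se^{-s},\qquad W_n:=\sqrt n\,\log\frac{|X|}{\sqrt n}.
\]
For large $n$, Lemma~\ref{lem:fixed} with $p=a^2\sqrt n$ and $\lambda=\beta n^{-p/2}$ reads
\[
\frac{\Gamma(n)}{n^{1/4}}\ \ge\ a\,\E Y_n,
\qquad
Y_n:=e^{-W_n/\sqrt n}\,\psi\bigl(\beta e^{a^2W_n}\bigr).
\]
By the central limit theorem, $Z_n:=(|X|^2-n)/(2\sqrt n)$ converges in distribution to $W\sim N(0,\frac12)$. Hence so does $W_n=\frac{\sqrt n}{2}\log(1+2Z_n/\sqrt n)$, and $Y_n$ converges in distribution to $\psi(\beta e^{a^2W})$. As $Y_n\ge0$, Fatou's lemma for convergence in distribution yields
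\begin{equation}\label{eq:limit}
\liminf_{n\to\infty}\frac{\Gamma(n)}{n^{1/4}}
\ \ge\ a\,\E\,\psi\bigl(\beta e^{a^2W}\bigr)
=\frac{a\beta}{\sqrt\pi}\int_\R\exp\bigl(-v^2+a^2v-\beta e^{a^2v}\bigr)\,dv.
\end{equation}
Substituting $v=w+a^2/2$ and $\beta=be^{-a^4/2}$, we conclude that for all $a,b>0$,
\begin{equation}\label{eq:ab}
\liminf_{n\to\infty}\frac{\Gamma(n)}{n^{1/4}}
\ \ge\ \frac{ab\,e^{-a^4/4}}{\sqrt\pi}\int_\R F(w)\,dw,
\qquad
F(w):=\exp\bigl(-w^2-be^{a^2w}\bigr).
\end{equation}

\smallskip\noindent
\emph{Evaluation of the constant.}
Take $a^2=3/2$ and $b=19/8$, which are simple fractions near the parameters found in \cite{IX26}. The function $F$ is entire. For $|y|\le1$ we have $\cos(3y/2)>0$, and so $|F(w+iy)|\le e^{1-w^2}$. In $\widehat F(\xi):=\int_\R F(w)e^{-i\xi w}\,dw$ we may therefore move the line of integration to $\R-i$ if $\xi>0$ and to $\R+i$ if $\xi<0$, which gives $|\widehat F(\xi)|\le e\sqrt\pi\,e^{-|\xi|}$. By Poisson summation,
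\[
\Bigl|\frac25\sum_{k\in\mathbb Z}F\Bigl(\frac{2k}5\Bigr)-\int_\R F\Bigr|
=\Bigl|\sum_{j\ne0}\widehat F(5\pi j)\Bigr|
\le\frac{2e\sqrt\pi}{e^{5\pi}-1}<2\cdot10^{-6}.
\]
The terms $F(2k/5)=\exp(-0.16k^2-2.375\,e^{0.6k})$ are positive, and we keep eleven of them:
\[
\setlength{\arraycolsep}{3.5pt}
\begin{array}{c|ccccccccccc}
k&-8&-7&-6&-5&-4&-3&-2&-1&0&1&2\\ \hline
\lfloor10^6F(2k/5)\rfloor&35&379&2953&16273&62321&159999&257860&231441&93014&11248&198
\end{array}
\]
The second row sums to $835721$, so
\[
\int_\R F>\frac25\cdot0.835721-2\cdot10^{-6}>0.334286.
\]
The factor in front of the integral in \eqref{eq:ab} is $\frac{19}{8}\sqrt{\frac{3}{2\pi}}\,e^{-9/16}>0.935068$. Since
\[
0.935068\times0.334286>0.31258,
\]
the theorem follows.
\end{proof}

\begin{remark}
Inequality \eqref{eq:ab} is inequality (14) of \cite{IX26} with the integral taken over the whole line, so the change of model loses nothing for any choice of $a$ and $b$. Nazarov's constant follows from \eqref{eq:limit} with no numerical work. Indeed, take $a=1$ and $\beta=e^{-1/4}$. Then $\Lambda:=\beta e^{W}$ satisfies $\E\Lambda=1$ and $\E\log\Lambda=-\frac14$, and Jensen's inequality gives $\E\,\psi(\Lambda)\ge\exp(\E\log\Lambda-\E\Lambda)=e^{-5/4}$.
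\end{remark}

\end{document}
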